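# Near-Optimal Segmentation via Bottom-Up Merging

Claude

*Autonomous unpublished manuscript*

## Abstract

Bottom-up merging segments a sequence by repeatedly joining the two neighboring pieces whose union increases the fitting error least. We show that this widely used heuristic is a constant-factor approximation algorithm, with no assumption on the data. For every superadditive error, its segmentation with $2k$ cuts has at most twice the error of the best segmentation with $k$ cuts. Its thresholded form is a 2-approximation to the penalized objective. Each of these factors of two is optimal. For piecewise-constant least squares in any Hilbert space, no extra cuts are needed: the segmentation with exactly $k$ cuts is within an absolute constant of the optimum, simultaneously for all $k$. Ward's clustering under an order constraint therefore has a dimension-free approximation ratio. To our knowledge, a constant ratio was previously known only for sorted points on the line.

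## 1. Introduction

Splitting an ordered data set into a few homogeneous pieces is a basic step in time-series analysis, segmented regression, histogram construction, and genomics. Given an error $e(I)$ for each interval $I\subseteq\{1,\dots,n\}$, the task takes one of two forms:
$$
\mathrm{OPT}_k=\min_{|P|\le k} e(P)
\qquad\text{or}\qquad
\min_P\; e(P)+\lambda|P|. \tag{1.1}
$$
Here $P$ is a partition into intervals, $|P|$ is its number of cuts, and $e(P)=\sum_{I\in P}e(I)$.

A popular heuristic starts from singletons and repeatedly merges the adjacent pair $A,B$ with the smallest cost
$$
c(A,B)=e(A\cup B)-e(A)-e(B). \tag{1.2}
$$
It appears as bottom-up segmentation (Truong et al., 2020), backward detection (Shin et al., 2020), CONISS (Grimm, 1987), and order-constrained Ward clustering (Randriamihamison et al., 2021). For piecewise-constant least squares, it is backward stepwise regression on the dictionary of step functions. One run takes $O(n)$ evaluations of $e$ and $O(n\log n)$ further operations, and returns nested segmentations of all sizes.

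Whether the rule stays within a constant factor of (1.1) has, to our knowledge, remained open. The difficulty is that merges are irreversible and only their increments are controlled. A piece that crosses an optimal cut can keep growing through arbitrarily many cheap merges. Without the order constraint, the same rule can lose a factor exponential in the dimension (Großwendt et al., 2019).

**Contributions.** We answer the question for both forms of (1.1).

- For every superadditive error, bottom-up merging attains error $2\,\mathrm{OPT}_k$ with $2k$ cuts and approximates the penalized problem within a factor of 2 (Theorem 4.3).
- For piecewise-constant least squares in any dimension, including kernel feature spaces, it attains error $150\,\mathrm{OPT}_k$ with exactly $k$ cuts (Theorem 4.5).
- The analysis extends to medians and other metric losses, to a second common merge rule, and to agnostic learning (Section 4.4).
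- The factors of two are sharp, and the guarantees fail when the path is replaced by a tree (Section 5). We have not optimized the constant 150.

## 2. Relevant Work

We concentrate on worst-case guarantees for (1.1) and on analyses of merging rules.

**Dynamic Programming.** The two problems can be solved exactly with $O(kn^2)$ and $O(n^2)$ steps, respectively (Bellman, 1961; Jackson et al., 2005). Terzi & Tsaparas (2006) gave a faster constant-factor approximation. Guha et al. (2006) and Tatti (2019) gave $(1+\varepsilon)$-approximations. These methods are built on dynamic programming, and their solutions for different $k$ need not be nested.

**Greedy Merging.** For rule (1.2) with squared error, Gordevičius et al. (2012) report an $O(\log n)$ bound on the error ratio. Constant bounds are known for a different rule, used by Keogh et al. (2001), which minimizes $e(A\cup B)$. We call it the *union rule*. Buragohain et al. (2007) showed that it matches the optimal maximum error with twice as many pieces. For squared error, Gandhi et al. (2010) obtained a factor of 2 with four times as many pieces.

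Acharya et al. (2015) designed batched merging algorithms for histograms. These reach twice the optimal squared error with about four times as many pieces, or four times the error with eight times as many pieces for all $k$ at once. Acharya et al. (2016) extended the approach to segmented regression.

We share one observation with these papers: a sufficiently fine partition has two adjacent pieces inside one optimal segment. Their rules turn this directly into a bound on the whole error of a new piece. Under (1.2) it bounds only one increment.

**Ward's Method.** Großwendt et al. (2019) analyzed the unconstrained method of Ward (1963). They proved a ratio of 2 for well-separated clusters, a lower bound of $\Omega((3/2)^d)$ in $\mathbb R^d$, and a constant ratio on the line. Our proof of Theorem 4.5 shares two ideas with their analysis of the line. One is to attach a straddling cluster to its heavier side. The other is to lose a constant in each of boundedly many stages.

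**Backward Elimination.** Couvreur & Bresler (2000) proved that backward regression finds the best subset when the optimal residual is small enough. Our guarantees hold for any residual. In change-point analysis, Fryzlewicz (2018) proved consistency for a variant that forces many merges in each pass. We study the unmodified rule and its objective value, and assume no noise model.

## 3. Bottom-Up Merging

This section specifies the admissible errors, states the algorithm, and relates its two stopping rules.

### 3.1 Superadditive Errors

We assume throughout that $e\ge0$ and that $c(A,B)\ge0$ for all adjacent intervals. Consequently,
$$
e(I_1)+\dots+e(I_r)\le e(J) \tag{3.1}
$$
for disjoint subintervals $I_1,\dots,I_r$ of $J$.

Every error of the form $e(I)=\inf_\theta\sum_{i\in I}\ell_i(\theta)$ with $\ell_i\ge0$ qualifies. This covers polynomial, robust, and logistic regression on each piece. Our main special case is the *least-squares error*
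$$
e(I)=\sum_{i\in I}w_i\|y_i-\mu_I\|^2, \tag{3.2}
$$
where the $y_i$ lie in a Hilbert space, the weights $w_i$ are positive, and $\mu_I$ is the weighted mean on $I$. We write $w(I)=\sum_{i\in I}w_i$.

### 3.2 The Algorithm

We call the intervals of the current partition *cells*.

> **Algorithm 1: Bottom-Up Merging**
>
> 1. Let $P_{n-1}$ be the partition into singletons.
> 2. For $m=n-1,\dots,1$, obtain $P_{m-1}$ from $P_m$ by merging two adjacent cells that minimize (1.2). Break ties arbitrarily.

Thus $P_m$ has $m$ cuts. We set $P_m=P_{n-1}$ for $m\ge n$. Any two cells that occur during a run are nested or disjoint.

For the penalized problem, one merges while the smallest cost is at most $\lambda$. The result has the following property.

**Definition 3.1 (Stop).** For $\lambda\ge0$, a partition $P$ of the run is a *$\lambda$-stop* if all merges leading to $P$ cost at most $\lambda$ and all adjacent pairs of $P$ cost at least $\lambda$.

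### 3.3 From Penalties to a Fixed Number of Cuts

Merge costs need not increase along the run, so some $P_m$ are not stops for any $\lambda$. It still suffices to analyze stops.

**Lemma 3.2.** *Fix a partition $Q$, a number $\alpha\ge1$, and an integer $r\ge0$. Suppose that for every $\lambda\ge0$, every $\lambda$-stop $P$ satisfies*
$$
e(P)+\lambda|P|\le\alpha\,e(Q)+\lambda r.
$$
*Then $e(P_r)\le\alpha\,e(Q)$.*

All proofs are in the supplementary material.

## 4. Approximation Guarantees

We compare the run with an arbitrary partition $Q$ that has $k$ cuts. The intervals of $Q$ are called *segments*.

### 4.1 Preliminaries

Whenever we discuss a merge, $B$ and $C$ are the merged cells, $A$ and $D$ are their outer neighbors, and the cuts are named as follows:
$$
A\;\overset{t^-}{\big|}\;B\;\overset{t}{\big|}\;C\;\overset{t^+}{\big|}\;D .
$$
At the ends of the sequence, $t^-$ or $t^+$ may be absent.

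**Definition 4.1 (Paid merge).** A cell is *pure* if it lies in one segment. A current cut is *clean* if its two adjacent cells lie in the same segment. A merge is *paid* if at least one of $t^-,t,t^+$ is clean just before it.

The next lemma controls a cell that grows across a cut of $Q$. Each time it absorbs a pure cell with a clean cut on the far side, the algorithm has declined to remove that clean cut. The declined merges advance through the segment, so they overlap very little.

**Lemma 4.2.** *Let $P$ be a $\lambda$-stop with $Z$ clean cuts. Summing over the paid merges that lead to $P$,*
$$
T_0:=e(P_{n-1})+\sum_{\mathrm{paid}}c(B,C)+\lambda Z\;\le\;2\,e(Q).
$$

### 4.2 General Errors

The unpaid merges and the remaining unclean cuts number at most $2k$ in total. This gives our first main result.

**Theorem 4.3.** *For every superadditive error, every $\lambda$-stop $P$ satisfies*
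$$
e(P)+\lambda|P|\le2\min_Q\big(e(Q)+\lambda|Q|\big).
$$
*Moreover, $e(P_{2k})\le2\,\mathrm{OPT}_k$ for every $k$.*

In terms of pieces, the algorithm uses $2K-1$ to compete with the best $K$. The merging guarantees in Section 2 need about $4K$ pieces for the same factor in squared error.

### 4.3 Piecewise-Constant Fits

For piecewise-linear fits, $2k$ cuts are necessary (Section 5). Constant fits have an additional property: a value that fits half of a cell well also fits the whole cell, up to that cell's own error.

**Lemma 4.4.** *Let $A,B$ be adjacent intervals, each with at least half of its weight in an interval $J$. Let $\beta$ be the sum of $e(I)$ over those $I\in\{A,B\}$ that are not contained in $J$.*

*(i) For the least-squares error (3.2),*
$$
\sqrt{c(A,B)}\le\sqrt\beta+\sqrt{2e(J)}.
$$

*(ii) For $e(I)=\inf_\theta\sum_{i\in I}w_i\,\rho(y_i,\theta)^p$, with $\rho$ a metric and $p\ge1$,*
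$$
e(A\cup B)\le5^p\big(\beta+e(J)\big).
$$

These bounds involve errors that the algorithm has already made. Applied repeatedly, they could lose a constant factor at every merge. We show that the comparisons can be arranged so that the loss compounds only three times.

**Theorem 4.5.** *For the least-squares error (3.2), every $\lambda$-stop $P$ and every partition $Q$ satisfy*
$$
e(P)+\lambda|P|\le150\,e(Q)+\lambda|Q|.
$$
*Moreover, $e(P_k)\le150\,\mathrm{OPT}_k$ for every $k$.*

The constant does not depend on $n$, $k$, the weights, or the dimension. In particular, the theorem applies to kernel segmentation with any positive semidefinite kernel. On the real line, unconstrained Ward clustering merges neighbors in sorted order. The one-dimensional theorem of Großwendt et al. (2019) is therefore the special case of a monotone scalar sequence.

### 4.4 Extensions

The same arguments cover metric losses and the union rule.

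**Theorem 4.6.** *(i) For every superadditive error, the union rule satisfies $e(P_{2k})\le3\,\mathrm{OPT}_k$ for all $k$.*

*(ii) For the errors of Lemma 4.4(ii), with $\kappa=5^p$, both rule (1.2) and the union rule satisfy*
$$
e(P_k)\le5(1+\kappa)^2(1+2\kappa)\,\mathrm{OPT}_k\quad\text{for all }k.
$$

Theorem 4.3 also gives a distribution-free learning guarantee. Let $(x_i,z_i)$, $i\le n$, be i.i.d. with $x_i\in\mathbb R$. Let $\{\ell(h,\cdot):h\in H\}$ be a class of $[0,1]$-valued losses of pseudo-dimension at most $V$, where $V\ge1$. We assume the usual measurability conditions and that empirical minima are attained.

A *$k$-cut predictor* splits $\mathbb R$ into at most $k+1$ intervals and uses one $h\in H$ on each. Write $R$ for its expected loss and $R_k^*$ for the infimum over such predictors. Sort the sample by $x$, group equal values into one item, and run Algorithm 1 with $e(I)=\min_h\sum_{i\in I}\ell(h,z_i)$. Let $\hat f_m$ be the predictor fitted on $P_m$.

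**Corollary 4.7.** *For $n\ge2$ and $\eta,\delta\in(0,1)$, with probability at least $1-\delta$, all $1\le k\le n$ satisfy*
$$
R(\hat f_{2k})\le(2+\eta)R_k^*+O\!\left(\frac{kV\log^2n+\log(1/\delta)}{\eta n}\right).
$$

## 5. Worst-Case Examples

Four small constructions show which parts of the guarantees cannot be improved.

**Theorem 5.1.**

*(i) For all $k\ge1$ and $m\ge0$, there are least-squares instances in $\mathbb R^2$ on which $e(P_m)\ge(2-\varepsilon)\,\mathrm{OPT}_k>0$, for arbitrarily small $\varepsilon>0$. The ratio for the penalized problem also approaches 2.*

*(ii) For piecewise-linear least squares and every $k\ge1$, there is an instance and a run with $e(P_{2k-1})>0=\mathrm{OPT}_k$.*

*(iii) The ratio in Theorem 4.5 cannot be lowered below $2+\sqrt2$.*

*(iv) If adjacency is given by a star instead of a path, then for every $m$, the ratio of the greedy least-squares error with $m$ cut edges to the optimum with one cut edge is unbounded.*

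By (i), no fixed number of extra cuts reduces the error factor in Theorem 4.3. By (ii), no finite error factor saves even one cut. The run in (ii) begins with consecutive pairs, as in the initialization of Keogh et al. (2001). Part (iii) is the four-point example of Großwendt et al. (2019), included for completeness.

## 6. Conclusion

Bottom-up merging has approximation ratio exactly 2 for penalized segmentation with superadditive errors. With $2k$ cuts it is within a factor of 2 of the best $k$ cuts. For piecewise-constant fits, every level of its hierarchy is within a constant of the optimum of the same size. The best value of that constant for least squares lies between $2+\sqrt2$ and 150, and determining it remains open.

# Supplementary Material

## A. General Errors

### A.1 Proof of Lemma 3.2

If $r\ge n-1$, then $e(P_r)\le e(Q)$ by (3.1). Otherwise, let $\lambda$ be the largest cost of a merge leading to $P_r$, and suppose that merge is applied to $P_j$, where $j>r$. Then $P_j$ is a $\lambda$-stop. Each of the next $j-r$ merges costs at most $\lambda$, so
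$$
e(P_r)+\lambda r\le e(P_j)+\lambda j\le\alpha\,e(Q)+\lambda r. \qquad\blacksquare
$$

### A.2 Proof of Lemma 4.2

Fix a segment $J$. Among the cells contained in $J$ that occur up to $P$, consider those that are maximal under inclusion. These *maximal cells* partition $J$.

A merge has a clean middle cut $t$ exactly when its result is pure. Hence the singleton errors in $J$, plus the costs of such merges in $J$, add up to the total error of the maximal cells.

We turn every other term of $T_0$ into a *claim*. A claim has an amount, a cut, a maximal cell on one side of that cut, and a *partner* cell on the other side.

- Suppose a paid merge has unclean $t$ and, by symmetry, clean $t^+$. Then $C$ and $D$ lie in one segment, and $C$ is maximal because $B\cup C$ is not pure. The merge claims the cut $t^+$ and the cell $C$, with partner $D$. Its amount is $c(B,C)$, which is at most $c(C,D)$ by the greedy choice.
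- A clean cut of $P$, between cells $C$ and $D$, claims itself and its left cell $C$, with partner $D$. Its amount is $\lambda\le c(C,D)$.

In both cases,
$$
e(C)+\text{amount}\le e(C\cup D)-e(D). \tag{A.1}
$$

No cell is claimed twice, because a maximal cell is either absorbed once or survives in $P$. No cut is claimed twice, because a cut claimed by a merge borders a non-pure cell from then on.

By (A.1), the contribution of $J$ to $T_0$ is at most
$$
\sum_{\text{claims in }J}\big(e(C\cup D)-e(D)\big)+\sum_{\text{unclaimed maximal }I}e(I).
$$
An unclaimed maximal cell that is itself a partner cancels against that claim's term $-e(D)$. Dropping the other negative terms leaves $\sum_{I\in\mathcal I}e(I)$. Here $\mathcal I$ consists of the intervals $C\cup D$ of all claims in $J$, together with the maximal cells that are neither claimed nor partners.

Every point of $J$ lies in at most two members of $\mathcal I$. Indeed, a maximal cell $I$ can meet only the claims made at its two end cuts, and possibly $I$ itself. If $I\in\mathcal I$ as a maximal cell, these claims meet $I$ in their partners, which are a proper prefix and a proper suffix of $I$. Such cells cannot be nested, so they are disjoint.

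A family of intervals that covers each point at most twice splits into two families of disjoint intervals, by greedy coloring from left to right. Thus (3.1) gives $\sum_{I\in\mathcal I}e(I)\le2e(J)$. Summing over $J$ proves the lemma. $\blacksquare$

### A.3 Proof of Theorem 4.3

Fix $Q$ with $k$ cuts, and follow the number of unclean cuts. Initially it equals $k$.

If $t$ is clean, the merge leaves this number unchanged. If $t$ is unclean, then $t$ disappears and both outer cuts are unclean afterwards. The number then changes by $j-1$, where $j$ counts the outer cuts that were clean.

The case $j=0$ is exactly an unpaid merge. If $j=2$, then $B$ and $C$ are pure and lie in different segments, so $t$ is a cut of $Q$. This happens at most $k$ times.

Hence, if $U$ unpaid merges lead to $P$ and $P$ has $N$ unclean cuts, then $U+N\le2k$. Each unpaid merge costs at most $\lambda$, so
$$
e(P)+\lambda|P|\le T_0+\lambda(U+N)\le2e(Q)+2\lambda k.
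$$
This is the first assertion. Lemma 3.2 gives the second. $\blacksquare$

## B. Piecewise-Constant Fits

### B.1 Proof of Lemma 4.4

Let $U=A\cap J$ and $V=B\cap J$. These are adjacent nonempty intervals.

(i) Put $h(a,b)=ab/(a+b)$. The usual variance decomposition gives
$$
c(A,B)=h\big(w(A),w(B)\big)\,\|\mu_A-\mu_B\|^2.
$$
If $A\subseteq J$, then $\mu_A=\mu_U$. Otherwise $U'=A\setminus U$ is an interval with $w(U')\le w(U)$, and
$$
w(A)\|\mu_A-\mu_U\|^2=\frac{w(U')}{w(U)}\,c(U',U)\le e(A).
$$
The same holds for $B$ and $V$. Since $h(a,b)(x+y)^2\le ax^2+by^2$ by Cauchy–Schwarz,
$$
h\big(w(A),w(B)\big)\big(\|\mu_A-\mu_U\|+\|\mu_B-\mu_V\|\big)^2\le\beta.
$$
Since $h$ is increasing and homogeneous of degree one,
$$
h\big(w(A),w(B)\big)\|\mu_U-\mu_V\|^2\le2c(U,V)\le2e(J).
$$
The triangle inequality combines the last two displays into (i).

(ii) Write $N(I,\theta)=(\sum_{i\in I}w_i\rho(y_i,\theta)^p)^{1/p}$. For any $\theta,\theta'$, Minkowski's inequality gives
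$$
w(U)^{1/p}\rho(\theta,\theta')\le N(U,\theta)+N(A,\theta').
$$
Using $w(A)\le2w(U)$, we obtain
$$
N(A,\theta)\le N(A,\theta')+w(A)^{1/p}\rho(\theta,\theta')\le3N(A,\theta')+2N(U,\theta).
$$
Taking the infimum over $\theta'$ yields $N(A,\theta)^p\le5^p(e(A)+N(U,\theta)^p)$. If $A\subseteq J$, then $A=U$ and the term $e(A)$ is not needed. Add the corresponding bound for $B$, use $N(U,\theta)^p+N(V,\theta)^p\le N(J,\theta)^p$, and take the infimum over $\theta$. $\blacksquare$

### B.2 Proof of Theorem 4.5

Fix a $\lambda$-stop $P$ and a partition $Q$ with segments $J_0,\dots,J_k$. Put $E=e(Q)$. We consider the run up to $P$.

**Step 1: Marks.** Initially, mark the $n-1-k$ cuts that are not in $Q$. Marks will be erased but never added. A cell is *live* if at least one of its end cuts is marked. We maintain a label for each live cell, subject to three invariants.

1. If a live cell has label $j$, then its marked cuts lie inside $J_j$, and at least half of its weight lies in $J_j$.
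2. Adjacent live cells have labels that differ by at most one.
3. A live cell that is not pure contains exactly one cut of $Q$ in its interior, and both of its ends are cuts outside $Q$.

We call a live, non-pure cell a *bridge*. The invariants hold initially if each live singleton is labeled by its segment. A merge falls under one of four cases.

**(a) The cut $t$ is marked.** Its mark disappears with it, and all other marks stay. The cells $B$ and $C$ have the same label $j$, which their union inherits if it is live. Invariants 1 and 2 persist. For invariant 3, suppose by symmetry that $t^+$ is marked. Then $C$ lies between two marks inside $J_j$, so it is pure. Hence $B\cup C$ is pure if $B$ is, and satisfies invariant 3 if $B$ is a bridge.

**(b) The cut $t$ is unmarked and exactly one outer cut is marked.** Erase that mark. The union is not live, and the invariants persist.

**(c) The cut $t$ is unmarked and both outer cuts are marked.** Then $A,B$ share a label $j$ and $C,D$ share a label $j'$, with $|j-j'|\le1$. The cut $t^-$ lies inside $J_j$ and $t^+$ lies inside $J_{j'}$. Therefore $B\cup C\subseteq J_j\cup J_{j'}$, and invariant 3 holds. If at least half of the weight of $B\cup C$ lies in $J_j$, give it label $j$ and erase the mark on $t^+$. Otherwise give it label $j'$ and erase the mark on $t^-$. Invariants 1 and 2 hold in either case.

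**(d) None of the three cuts is marked.** The marks do not change, and the union is not live. We call this merge *free*.

Every merge that is not free removes exactly one mark. If there are $F$ free merges and $P$ has $M$ marks, it follows that
$$
|P|+F=k+M. \tag{B.1}
$$

**Step 2: Bridges.** We record four consequences of Step 1.

- A live union arises only in cases (a) and (c), where both merged cells are live. So once a cut of $Q$ is interior to a cell that is not live, it is never again interior to a live cell.
- A bridge has exactly one mark, since its ends lie in different segments. If a merge produces a bridge, at least one merged cell is pure.
- For each cut $q$ of $Q$, the bridges containing $q$ form an increasing chain. Bridges over different cuts are disjoint even if they occur at different times, because otherwise one would contain two cuts of $Q$.
- Call a side of a bridge *open* if the neighbor on that side is pure, and *closed* otherwise. A closed side stays closed along the chain: the neighbor stays non-pure, and absorbing it would create a cell with two cuts of $Q$ in its interior.

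**Step 3: Three types of cost.** Consider a merge that is neither paid nor free. Its result is not pure. Nor is it a bridge with two open sides, since a pure merged cell and its pure outer neighbor would then have shared a clean cut. So the merge has one of the following types.

- *Type 1:* its result is a bridge with exactly one closed side.
- *Type 2:* its result is a bridge with two closed sides.
- *Type 3:* its result is not live.

We also count each marked, unclean cut of $P$ as an event of type 3 with cost $\lambda$. Let $T_i$ be the total cost of type $i$, and put $S_i=T_0+\dots+T_i$. Free merges cost at most $\lambda$, and $T_0$ includes $\lambda$ for each clean cut of $P$. Hence (B.1) gives
$$
e(P)+\lambda|P|\le S_3+\lambda k. \tag{B.2}
$$

The error of a bridge is the sum of its singleton errors and the costs of the merges inside it. All these merges produced live cells, so they are paid or have type 1 or 2. Closed sides stay closed. Therefore a bridge with two open sides contains only paid merges, and a bridge with an open side contains no merge of type 2. By disjointness, any collection of bridges over distinct cuts of $Q$ has total error at most
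$$
\begin{cases}
S_0&\text{if each has two open sides,}\\
S_1&\text{if each has an open side,}\\
S_2&\text{in general.}
\end{cases}\tag{B.3}
$$

**Step 4: Witnesses.** To each event of type 1, 2, or 3 we assign a *witness*, which is a marked cut present just before the event. The event costs no more than merging across its witness, by the greedy choice or by the definition of a stop. By invariant 1, Lemma 4.4 applies to the two cells at the witness. There $J$ is the segment containing the witness, and $\beta$ is the total error of the bridges adjacent to it.

*Type 1.* By symmetry, let the left side of $B\cup C$ be the open one, so that $A$ is pure. The cut $t^-$ is neither clean nor in $Q$, so $B$ is a bridge. Then $C$ is pure, and $B$ has two open sides. Take the mark of $B$ as the witness. Its other adjacent cell, $A$ or $C$, is pure.

This merge turns a bridge with two open sides into one with a closed side, which happens at most once per cut of $Q$. By (B.3), the values $\beta$ sum to at most $S_0$. Each segment borders at most two cuts of $Q$, so it contains at most two of these witnesses.

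*Type 2.* By symmetry, let $C$ be pure, with $C\subseteq J$. Since $C$ is live, we may take one of its marks as the witness. This cut is not clean, so the cell across it is a bridge. That bridge has an open side, namely the side facing $C$.

After the merge, the non-pure cells $B\cup C$ and $D$ meet at $t^+$, which lies inside $J$. Together they cover $J$, so $J$ never contains a pure cell again. Each segment therefore contains at most one witness of type 2. It follows that each cut of $Q$ supplies the adjacent bridge at most twice. By (B.3), the values $\beta$ sum to at most $2S_1$.

*Type 3.* For a merge, take the mark that it removes. For a surviving cut, take the cut itself. The witness is not clean, so it borders at least one bridge.

A bridge has only one mark. After a merge of type 3, each bridge at the witness has either lost that mark or joined a cell that is not live. Thus each cut of $Q$ supplies a bridge to at most one event of type 3. By (B.3), the values $\beta$ sum to at most $S_2$. Each segment contains at most two of these witnesses.

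In summary:

| Type | Bound on the sum of $\beta$ | Bound on the sum of $e(J)$ |
|---|---|---|
| 1 | $S_0$ | $2E$ |
| 2 | $2S_1$ | $E$ |
| 3 | $S_2$ | $2E$ |

**Step 5: Summation.** Lemma 4.4(i), the table, and Minkowski's inequality give
$$
T_1\le\big(\sqrt{S_0}+2\sqrt E\big)^2,\quad
T_2\le2\big(\sqrt{S_1}+\sqrt E\big)^2,\quad
T_3\le\big(\sqrt{S_2}+2\sqrt E\big)^2.
$$
Lemma 4.2 gives $S_0\le2E$. Substituting in turn,
$$
S_1\le(8+4\sqrt2)E,\qquad
S_2\le7.6^2E,\qquad
S_3\le(7.6^2+9.6^2)E\le150E.
$$
Together with (B.2), this proves the first assertion. Lemma 3.2 gives the second. $\blacksquare$

## C. Extensions

### C.1 Proof of Theorem 4.6

For the union rule, define stops using the score $e(A\cup B)$ in place of $c(A,B)$. The cost of a merge is at most its score. Hence Lemma 3.2 holds with the same proof, taking $\lambda$ to be the largest score.

In the proof of Lemma 4.2, each claim now has amount at most $e(C\cup D)$. These intervals cover each point at most twice, so the claims in $J$ total at most $2e(J)$. The maximal cells contribute at most $e(J)$. Thus $T_0\le3e(Q)$. The count in Section A.3 does not depend on the rule, which proves (i).

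Steps 1–4 of Section B.2 apply to either rule. Each event costs at most the error of the union of the two cells at its witness. Lemma 4.4(ii) and the table give
$$
T_1\le\kappa(S_0+2E),\qquad T_2\le\kappa(2S_1+E),\qquad T_3\le\kappa(S_2+2E).
$$
Therefore
$$
S_3+2E\le(1+\kappa)^2(1+2\kappa)(S_0+2E).
$$
Since $S_0\le3E$, part (ii) follows from (B.2) and Lemma 3.2. $\blacksquare$

### C.2 Proof of Corollary 4.7

We use the standard relative deviation bound (Haussler, 1992; Li et al., 2001). For a class of $[0,1]$-valued losses of pseudo-dimension at most $W$, where $W\ge1$, and for $a\in(0,1)$, with probability at least $1-\delta$ every member satisfies
$$
|R_n(f)-R(f)|\le aR(f)+O\!\left(\frac{W\log n+\log(1/\delta)}{an}\right),
$$
where $R_n$ is the empirical risk.

By Sauer's lemma, the losses of $m$-cut predictors induce at most
$$
(N+1)^m(eN/V)^{V(m+1)}\le(eN/V)^{V(2m+1)}
$$
threshold patterns on $N\ge V$ points, where $e$ in this display is Euler's number. For $m=2k$, this gives $W=O(kV\log(2k))$.

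Apply the deviation bound with $a=\eta/10$ and confidence parameter $\delta/n$ for each $k\le n$. Theorem 4.3 gives $R_n(\hat f_{2k})\le2R_n(f)$ for every $k$-cut predictor $f$. Hence
$$
(1-a)R(\hat f_{2k})\le2(1+a)R(f)+O\!\left(\frac{kV\log^2n+\log(1/\delta)}{\eta n}\right).
$$
Finally, $2(1+a)/(1-a)\le2+\eta$, and we take the infimum over $f$. $\blacksquare$

## D. Proof of Theorem 5.1

(i) Take $N\ge2$ zeros, followed by $2r$ points that alternate between $(1,0)$ and $(0,1)$, all with unit weight. The zeros merge first. Merging two adjacent unit vectors costs 1.

Suppose the cell containing the zeros has size $s$, and its mean has coordinate $x$ along the next unit vector. Its other coordinate is at most $x+1/s\le1$. Absorbing that vector costs at most
$$
\frac{s}{s+1}\Big((1-x)^2+(x+1/s)^2\Big)\le\frac{s}{s+1}\big(1+s^{-2}\big)<1.
$$
So this cell absorbs the unit vectors one at a time. For $2r\ge m$, we get $e(P_m)\to2r-m$ as $N\to\infty$. A single cut after the zeros has error $r$, so $\mathrm{OPT}_k\le r$. Letting $r\to\infty$ gives the first claim.

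For $\lambda=1$, the thresholded algorithm merges everything. Its objective tends to $2r$, while the optimum is at most $r+1$.

(ii) Place $4k+2$ values on an equally spaced grid, as the first $2k+1$ pairs of the periodic sequence
$$
(0,0),\ (0,1),\ (1,1),\ (1,0),\ (0,0),\ \dots
$$
The values change exactly $k$ times, so $\mathrm{OPT}_k=0$. A line fits any two points, so a valid run first forms the displayed pairs at zero cost. This partition is $P_{2k}$. No two consecutive pairs are collinear, so $e(P_{2k-1})>0$.

(iii) Take the values $-1-x,\,-1,\,1,\,1+x$ with weights $W,1,1,W$, where $x>\sqrt2$. For large $W$, the middle pair merges first, at cost 2. As $W\to\infty$, we have $e(P_1)\to2+2(1+x)^2$, while $\mathrm{OPT}_1\le2x^2$. The quotient of these two expressions tends to $2+\sqrt2$ as $x\downarrow\sqrt2$.

(iv) Give the center of the star value 1 and weight $\varepsilon$. Attach one leaf of value 1 and $m+1$ leaves of value 0, each of weight 1. Cutting off the first leaf gives error at most $\varepsilon$.

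The greedy rule instead merges that leaf with the center, at cost zero. Its next merge leaves $m$ cut edges and costs at least $1/2$. The ratio is at least $1/(2\varepsilon)$, which is unbounded as $\varepsilon\downarrow0$. $\blacksquare$
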